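\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dA}{|\cA|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{{\pi_{\mathrm{ref}}}}
\newcommand{\cq}{c_{\mathrm{ref}}}
\newcommand{\Lq}{L_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Global Convergence of PPO-Clip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PPO-Clip with a KL penalty is a standard method for post-training language
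models. Dai, Liu, Zhang and Wen proved that its deterministic tabular softmax
version converges globally at a linear rate, for both the forward and the reverse
KL regularizer. We give a short, self-contained proof of both theorems. We show
that, under their stepsize conditions, no probability ratio ever reaches a
clipping threshold. The inner loop is then exact gradient ascent on one bandit
problem per state, and the outer loop is approximate policy iteration. The value
function is never differentiated, and there is no gradient error to control. The
proof allows larger stepsizes and gives constants at least as good as the
original ones.
\end{abstract}

\section{Introduction}

Reinforcement learning for language models commonly uses Proximal Policy
Optimization with a clipped surrogate (PPO-Clip) \cite{schulman}, together with a
Kullback--Leibler (KL) penalty toward a reference policy. Each outer iteration
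freezes the current policy and takes several gradient steps on the surrogate.
Only the first of these steps follows the true policy gradient, and the surrogate
is not differentiable at the clipping thresholds.

Dai, Liu, Zhang and Wen \cite{dai} proved that, with exact gradients and tabular
softmax policies, the method nevertheless converges linearly to the regularized
optimum. They analyze it as inexact gradient ascent on the value function. This
requires a regularized policy gradient formula, Hessian bounds for the value
function, and a \L{}ojasiewicz inequality for it. It also requires separate bounds
on the gradient errors due to clipping, policy shift and regularization, and a
recursion that propagates these errors through the inner loop.

We compare the surrogate with the Bellman operator instead. Without clipping, the
part of the surrogate belonging to a state is, up to a weight and a constant,
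the function that regularized policy iteration maximizes at that state.
Increasing these functions increases the value at every state. It therefore
suffices to show that clipping does not occur, and to analyze gradient ascent at
a single state.

\medskip\noindent\textbf{Contributions.}

\noindent (1) We show that clipping is inactive throughout the stepsize range of
\cite{dai} (Lemma~\ref{lem:noclip}). This removes the error analysis. One
second-derivative identity at a single state (Lemma~\ref{lem:ascent}) replaces
the smoothness analysis of the value function.

\noindent (2) We deduce both global convergence theorems of \cite{dai}, and their
adaptive-stepsize corollary, from the same lemmas (Theorems~\ref{thm:forward}
and~\ref{thm:reverse}). Remark~\ref{rmk:compare} checks that no hypothesis is
added and no constant is lost. With the other parameters fixed, the admissible
stepsize grows from order $(1-\gamma)^3$ to order $(1-\gamma)^2$.

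\noindent (3) As a by-product, the forward KL rate constant, which is
exponentially small in the problem parameters in \cite{dai}, can be taken
polynomial in them (Corollary~\ref{cor:poly}).

\medskip\noindent\textbf{Related Work.}
The approach of \cite{dai} extends the analysis of softmax policy gradient in
\cite{agarwal,mei}. PPO-Clip is also treated as a biased gradient method in the
stationarity results of \cite{jin,doering} and in the stochastic sequel
\cite{dai2} to \cite{dai}. Variants based on entropic mirror descent are studied
in \cite{nchuang}.

Several ideas used below come from earlier work. The performance difference lemma
is due to Kakade and Langford \cite{kakade}. Liu, Li and Wei \cite{liu} analyze
single-step policy gradient methods, including the entropy-regularized one,
through statewise improvement; the second half of Lemma~\ref{lem:contraction} is
the argument of their Theorem~2.11. Huang et al.\ \cite[Appendix~H]{ahuang} show
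that clipped and unclipped updates coincide for a different PPO variant, with
reference resets, in contextual bandits. From \cite{dai} we keep the use of
statewise strong concavity and the two mechanisms that bound action probabilities
from below: coercivity for forward KL, and boundary repulsion with centered
logits for reverse KL. We prove everything we need from these sources. The
auxiliary results of \cite{dai} on general $f$-divergences and on stationarity
are neither used nor reproved.

\medskip\noindent\textbf{Notation.}
We write $\Delta$ for the probability simplex on the action set $\cA$, and
$\sigma(x)_a:=e^{x_a}/\sum_b e^{x_b}$ for the softmax map. We abbreviate
$\pi(s):=\pi(\cdot|s)$ and $q_s:=\piref(s)$. For a function $V$ and a
distribution $\rho$ on states, $V(\rho):=\sum_s\rho(s)V(s)$. Inequalities between
value functions hold at every state.

\section{Preliminary}

Let $(\cS,\cA,\cP,r,\gamma)$ be a finite Markov decision process with
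$\dA\ge2$ and $\gamma\in[0,1)$. Fix a weight $\lambda>0$, a reference policy
$\piref$ and a starting distribution $u$. The standing assumptions are those of
\cite{dai}.

\begin{assumption}
The rewards lie in $[0,r_{\max}]$, $\cq:=\min_{s,a}\piref(a|s)>0$, and
$u(s)\ge c_u>0$ for all $s$.
\end{assumption}

Put $V_{\max}:=r_{\max}/(1-\gamma)$ and $\Lq:=\log(1/\cq)$. The regularizer at
state $s$ is
\[
D_s(p):=\KL(q_s\|p)\quad\text{(forward)},\qquad\text{or}\qquad
D_s(p):=\KL(p\|q_s)\quad\text{(reverse)}.
\]
Its Hessian is diagonal, with entries $q_s(a)/p_a^2$ or $1/p_a$ respectively.
Hence $D_s$ is $m$-strongly convex on $\Delta$, where $m:=\cq$ for forward KL and
$m:=1$ for reverse KL.

We consider only policies with $D_s(\pi(s))<\infty$ for all $s$. The regularized
value, action value and advantage are
\begin{gather*}
V^\pi(s):=\E_\pi\Big[\sum_{j\ge0}\gamma^j
 \big(r(s_j,a_j)-\lambda D_{s_j}(\pi(s_j))\big)\,\Big|\,s_0=s\Big],\\
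Q^\pi_s(a):=r(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s'),\qquad
A^\pi_s(a):=Q^\pi_s(a)-\ip{\pi(s)}{Q^\pi_s}.
\end{gather*}
Here $V^\pi$ and $A^\pi$ are the $\tilde V^\pi_\lambda$ and
$\tilde A^\pi_\lambda$ of \cite{dai}. Both $V^\pi$ and $Q^\pi$ are at most
$V_{\max}$. The discounted state distribution
$d^\pi_\rho(s):=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(s_j=s\mid s_0\sim\rho,\pi)$
satisfies $(1-\gamma)\rho(s)\le d^\pi_\rho(s)\le1$.

Policies are parameterized by $\pi_\theta(s):=\sigma(\theta(s,\cdot))$. For the
iterates of Algorithm~\ref{alg}, write $\pi_{n,k}:=\pi_{\theta_{n,k}}$ and
$\pi_n:=\pi_{n,1}$. Given $\varepsilon_l\in(0,1)$ and $\varepsilon_h>0$, and with
$R:=\pi_\theta(a|s)/\pi_n(a|s)$, the surrogate is
\[
\mathcal L_n(\theta):=\frac{1}{1-\gamma}
\mathop{\E}_{\substack{s\sim d^{\pi_n}_u\\ a\sim\pi_n(s)}}
\Big[\min\big\{R\,A^{\pi_n}_s(a),\,
\mathrm{clip}(R;1-\varepsilon_l,1+\varepsilon_h)\,A^{\pi_n}_s(a)\big\}
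-\lambda D_s(\pi_\theta(s))\Big].
\]

\begin{algorithm}[ht]
\caption{PPO-Clip}\label{alg}
\begin{algorithmic}[1]
\REQUIRE logits $\theta_{1,1}$ and stepsizes $\eta_{n,k}\ge0$
\FOR{$n=1,2,\dots$}
\STATE $\theta_{n,k+1}=\theta_{n,k}+\eta_{n,k}\nabla\mathcal L_n(\theta_{n,k})$
 for $k=1,\dots,K$
\STATE $\theta_{n+1,1}=\theta_{n,K+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Properties of the statewise improvement function}

For a policy $\pi$ and a state $s$, define the \emph{improvement function} on
$\Delta$ by
\begin{equation}\label{eq:F}
F^\pi_s(p):=\ip{p}{Q^\pi_s}-\lambda D_s(p)-V^\pi(s)
=\ip{p}{A^\pi_s}-\lambda D_s(p)+\lambda D_s(\pi(s)).
\end{equation}
The two forms agree by the Bellman equation
$V^\pi(s)=\ip{\pi(s)}{Q^\pi_s}-\lambda D_s(\pi(s))$. The function $F^\pi_s$ is
$\lambda m$-strongly concave and vanishes at $\pi(s)$.

\begin{lemma}[Performance difference]\label{lem:pdl}
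For all policies $\pi,\pi'$ and every distribution $\rho$,
\[
V^{\pi'}(\rho)-V^\pi(\rho)=\frac1{1-\gamma}\sum_s d^{\pi'}_\rho(s)\,F^\pi_s(\pi'(s)).
\]
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix of $\pi'$. By the Bellman equation for $\pi'$,
the difference $h:=V^{\pi'}-V^\pi$ satisfies
$h(s)=F^\pi_s(\pi'(s))+\gamma(Ph)(s)$. Iterate this identity.
\end{proof}

The regularized Bellman optimality operator is a $\gamma$-contraction in the
supremum norm. Let $\pi^*$ be greedy for its fixed point, so that
$\max_\Delta F^{\pi^*}_s=0$ for all $s$.

\begin{corollary}[Value sub-optimality]\label{cor:gap}
For every $\pi$ and $\rho$, with $\delta:=V^{\pi^*}(u)-V^\pi(u)$,
\[
0\le V^{\pi^*}(\rho)-V^\pi(\rho)\le\frac{\delta}{c_u},\qquad
\sum_s\|\pi(s)-\pi^*(s)\|_2^2\le\frac{2\delta}{\lambda mc_u}.
\]
In particular, $\pi^*$ is the unique optimal policy.
\end{corollary}

\begin{proof}
Strong concavity gives
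$F^{\pi^*}_s(\pi(s))\le-\frac{\lambda m}2\|\pi(s)-\pi^*(s)\|_2^2$. By
Lemma~\ref{lem:pdl}, this implies the second bound and also $V^\pi\le V^{\pi^*}$.
The latter gives $c_u(V^{\pi^*}(s)-V^\pi(s))\le\delta$ for each $s$.
\end{proof}

For the rest of this section, fix $\pi$ and $s$ and drop them from the notation.
Let $M\ge\|A\|_\infty$, and for reverse KL assume also $M\ge\lambda\Lq$. For
logits $x$, put $p:=\sigma(x)$ and $g:=\nabla_xF(\sigma(x))$. The chain rule gives
$g_a=p_a\big(\partial_aF(p)-\ip{p}{\nabla F(p)}\big)$. Thus $\sum_ag_a=0$, and
\begin{align}
g_a&=p_a\big(A_a-\ip pA\big)+\lambda(q_a-p_a)
 &&\text{(forward)},\label{eq:gF}\\
g_a&=p_a\Big(A_a-\ip pA+\lambda\log\frac{q_a}{p_a}+\lambda D(p)\Big)
 \ge\lambda p_a\log\frac{\tau}{p_a}\ge-3Mp_a
 &&\text{(reverse)},\label{eq:gR}
\end{align}
where $\tau:=\cq e^{-2M/\lambda}$. The inequalities use $|A_a-\ip pA|\le2M$,
$D\ge0$ and $\lambda\log\tau=-2M-\lambda\Lq$.

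\subsection{One-sided smoothness of the improvement function}

\begin{lemma}[Ascent at one state]\label{lem:ascent}
If $0\le t\le1/(6M+2\lambda)$, then
$F(\sigma(x+tg))\ge F(p)+\frac34t\|g\|_2^2$.
\end{lemma}

\begin{proof}
Move the logits along a line with velocity $v$. Evaluate $p$, $g$ and
$\xi_a:=v_a-\ip pv$ at the moving point. Then $\dot p_a=p_a\xi_a$ and
$\ddot p_a=p_a\big(\xi_a^2-\sum_bp_b\xi_b^2\big)$, so
\[
\ddot F=\ip{\nabla F}{\ddot p}+\dot p^\top\nabla^2F\,\dot p
=\sum_a\big(g_a-\lambda p_a^2\,\partial_a^2D(p)\big)\,\xi_a^2 .
\]
The coefficient of $\xi_a^2$ is $g_a-\lambda q_a$ for forward KL and
$g_a-\lambda p_a$ for reverse KL. By \eqref{eq:gF} and \eqref{eq:gR}, it is at
least $-(3M+\lambda)p_a$. Since $\sum_ap_a\xi_a^2\le\sum_ap_av_a^2\le\|v\|_2^2$,
we get $\ddot F\ge-(3M+\lambda)\|v\|_2^2$ along the whole line. Take $v$ to be the
gradient at $x$ and apply Taylor's theorem.
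\end{proof}

\subsection{\L{}ojasiewicz property of the improvement function}

\begin{lemma}[\L{}ojasiewicz inequality at one state]\label{lem:PL}
If $\min_ap_a\ge c>0$, then
\begin{equation}\label{eq:PL}
\|g\|_2^2\ge2\lambda mc^2\big(\max\nolimits_\Delta F-F(p)\big).
\end{equation}
\end{lemma}

\begin{proof}
The vector $z:=(g_a/p_a)_a$ differs from $\nabla F(p)$ by a constant vector. So,
for every $p'\in\Delta$,
\[
F(p')-F(p)\le\ip z{p'-p}-\frac{\lambda m}2\|p'-p\|_2^2
\le\frac{\|z\|_2^2}{2\lambda m}\le\frac{\|g\|_2^2}{2\lambda mc^2}.\qedhere
\]
\end{proof}

\section{Convergence guarantees for KL-regularized PPO-Clip}

We treat two settings together.
\begin{itemize}
\item[(F)] The regularizer is forward KL and $\pi_1=\piref$. The number $M$ bounds
$\max_s\|A^{\pi_n}_s\|_\infty$ for every $n$ with $V^{\pi_n}\ge V^{\pi_1}$. One
may always take $M=V_{\max}$, since $V^{\pi_n}\ge V^\piref\ge0$ puts $Q^{\pi_n}$
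in $[0,V_{\max}]$.
\item[(R)] The regularizer is reverse KL, $\theta_{1,1}$ is arbitrary, and
$M:=(r_{\max}+\lambda\Lq)/(1-\gamma)$. This bounds every advantage, since
$0\le D_s\le\Lq$ puts every $Q^\pi$ in $[V_{\max}-M,V_{\max}]$.
\end{itemize}
Let $\kappa:=1/\log(1+\varepsilon_h)-1/\log(1-\varepsilon_l)$ be the clipping
factor of \cite{dai}. Throughout this section we assume
\begin{equation}\label{eq:step}
S_n:=\sum_{k=1}^K\eta_{n,k}\le\frac{1-\gamma}{6(\kappa+1)M+2\lambda}
\qquad\text{for all }n.
\end{equation}
When $n$ and $s$ are fixed, we write
\[
F:=F^{\pi_n}_s,\quad d:=d^{\pi_n}_u,\quad x^k:=\theta_{n,k}(s,\cdot),\quad
p^k:=\sigma(x^k),\quad t_k:=\frac{\eta_{n,k}\,d(s)}{1-\gamma},
\]
and we let $g^k$ be the gradient of $F\circ\sigma$ at $x^k$. By \eqref{eq:step},
\begin{equation}\label{eq:T}
c_uS_n\le T:=\sum_kt_k\le\frac1{6M+2\lambda}.
\end{equation}

\begin{lemma}[Inactive clipping]\label{lem:noclip}
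Every ratio $\pi_{n,k}(a|s)/\pi_n(a|s)$ lies in
$(1-\varepsilon_l,1+\varepsilon_h)$. For all $n$ and $s$,
\begin{equation}\label{eq:inner}
x^{k+1}=x^k+t_kg^k,\qquad 0=F(p^1)\le\dots\le F(p^{K+1}),\qquad
V^{\pi_{n+1}}\ge V^{\pi_n}.
\end{equation}
\end{lemma}

\begin{proof}
By induction on $n$, we may assume $V^{\pi_n}\ge V^{\pi_1}$. Fix $s$, and call
$p$ \emph{near} if $|\log(p_a/p^1_a)|\le1/\kappa$ for all $a$. The ratios of a
near $p$ lie strictly between the clipping thresholds. Around such a $p$, by
\eqref{eq:F}, the term of $\mathcal L_n$ belonging to $s$ is $d(s)F/(1-\gamma)$
plus a constant. So $x^{k+1}=x^k+t_kg^k$ whenever $p^k$ is near.

We claim that the gradient at every near $p$ satisfies
\begin{equation}\label{eq:gbound}
d(s)\|g\|_\infty\le3M+\lambda/\kappa .
\end{equation}
In setting (R), \eqref{eq:gR} and $\sum_ag_a=0$ give $\|g\|_\infty\le3M$. In
setting (F), put $y_{s'}:=\frac12\|\pi_n(s')-q_{s'}\|_1$ and
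$\bar y:=\sum_{s'}d(s')y_{s'}$. Lemma~\ref{lem:pdl}, Pinsker's inequality
$D_{s'}(\pi_n(s'))\ge2y_{s'}^2$ and Jensen's inequality give
\[
0\le(1-\gamma)\big(V^{\pi_n}(u)-V^\piref(u)\big)
=\E_{s'\sim d}\big[\ip{\pi_n(s')-q_{s'}}{A^\piref_{s'}}-\lambda D_{s'}(\pi_n(s'))\big]
\le2M\bar y-2\lambda\bar y^2 .
\]
Hence $\lambda d(s)|q_a-p^1_a|\le\lambda\bar y\le M$. Also
$|p^1_a-p_a|\le|\log(p_a/p^1_a)|\le1/\kappa$. Inserting both bounds in
\eqref{eq:gF} proves \eqref{eq:gbound}.

If $p^1,\dots,p^k$ are near, then \eqref{eq:gbound} and \eqref{eq:step} give
\[
\Big|\log\frac{p^{k+1}_a}{p^1_a}\Big|\le2\|x^{k+1}-x^1\|_\infty
\le\frac{2S_n}{1-\gamma}\Big(3M+\frac\lambda\kappa\Big)\le\frac1\kappa .
\]
So every $p^k$ is near. By \eqref{eq:T} and Lemma~\ref{lem:ascent}, $F(p^k)$ is
nondecreasing in $k$. Thus $F^{\pi_n}_s(\pi_{n+1}(s))\ge0$ for all $s$, and
Lemma~\ref{lem:pdl} gives $V^{\pi_{n+1}}\ge V^{\pi_n}$.
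\end{proof}

Let $\delta_n:=V^{\pi^*}(u)-V^{\pi_n}(u)$. This gap contracts because the inner
loop achieves a definite fraction of the best possible improvement at each state.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $0<c\le1/2$, and suppose that \eqref{eq:PL} holds at every inner iterate and
every state. Put
$\beta:=(1-\gamma)\lambda mc_uc^2\,\|d^{\pi^*}_u/u\|_\infty^{-1}$. Then, for all
$n\ge1$ and every $\rho$,
\begin{equation}\label{eq:rate}
V^{\pi^*}(\rho)-V^{\pi_n}(\rho)\le\frac{\delta_1}{c_u}\,e^{-\beta\sum_{j<n}S_j},
\qquad
\sum_s\|\pi_n(s)-\pi^*(s)\|_2^2\le\frac{2\delta_1}{\lambda mc_u}\,e^{-\beta\sum_{j<n}S_j}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$. Put $\mu:=\lambda mc^2$, $\Gamma_s:=\max_\Delta F^{\pi_n}_s$ and
$I_s:=F^{\pi_n}_s(\pi_{n+1}(s))\ge0$. Summing Lemma~\ref{lem:ascent} over the
inner loop, and using \eqref{eq:PL} and $F(p^k)\le I_s$, we get
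\[
I_s\ge\tfrac34\sum_kt_k\|g^k\|_2^2\ge\tfrac32\mu T(\Gamma_s-I_s).
\]
Since $\mu T\le1/8$ by \eqref{eq:T}, this yields
$I_s\ge\mu T\,\Gamma_s\ge\mu c_uS_n\Gamma_s$.

Now apply Lemma~\ref{lem:pdl} with $\pi=\pi_n$, first for $\pi'=\pi_{n+1}$ and
then for $\pi'=\pi^*$:
\[
\delta_n-\delta_{n+1}\ge\sum_su(s)I_s\ge\mu c_uS_n\sum_su(s)\Gamma_s,\qquad
\delta_n\le\frac{\|d^{\pi^*}_u/u\|_\infty}{1-\gamma}\sum_su(s)\Gamma_s .
\]
Hence $\delta_{n+1}\le(1-\beta S_n)\delta_n\le e^{-\beta S_n}\delta_n$, and
Corollary~\ref{cor:gap} gives \eqref{eq:rate}.
\end{proof}

By Lemma~\ref{lem:PL}, it remains to bound the action probabilities from below.
Any such bound is at most $1/2$, because $\dA\ge2$.

\subsection{PPO-Clip with forward KL}

\begin{theorem}[Global convergence, forward KL]\label{thm:forward}
In setting (F), assume \eqref{eq:step} and put
\[
C_A:=\frac{V_{\max}-V^\piref(u)}{\lambda c_u},\qquad
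c:=\exp\Big(-\frac{C_A+\log\dA}{\cq}\Big).
\]
Then $\pi_{n,k}(a|s)\ge c$ for all $n,k,s,a$, and \eqref{eq:rate} holds with this
$c$ and $m=\cq$.
\end{theorem}

\begin{proof}
By \eqref{eq:inner}, $F(p^k)\ge0$ and $V^{\pi_n}\ge V^\piref$. The first form in
\eqref{eq:F} therefore gives
$\lambda D_s(p^k)\le V_{\max}-V^\piref(s)\le\lambda C_A$, where the last step uses
$V^\piref\le V_{\max}$ and $u\ge c_u$. The entropy of $q_s$ is at most $\log\dA$,
so $D_s(p^k)\ge\cq\log(1/p^k_a)-\log\dA$. Hence $p^k_a\ge c$, and
Lemmas~\ref{lem:PL} and~\ref{lem:contraction} apply.
\end{proof}

The next improvement is not needed for the main theorems. It uses the fact that a
small gradient forces interiority, as in the log-barrier analysis of
\cite[Section~5.2]{agarwal}.

\begin{corollary}[Polynomial rate constant]\label{cor:poly}
In setting (F) with $M=V_{\max}$, and under \eqref{eq:step}, the bounds
\eqref{eq:rate} also hold with $c:=\lambda\cq/(4M+2\lambda)$.
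\end{corollary}

\begin{proof}
Since $c\le1/2$, it suffices to check \eqref{eq:PL} at each $p^k$. By
\eqref{eq:gF}, $g^k_a\ge\lambda\cq-(2M+\lambda)p^k_a$. If
$\|g^k\|_2\le\lambda\cq/2$, then $\min_ap^k_a\ge c$ and Lemma~\ref{lem:PL}
applies. Otherwise $\|g^k\|_2^2\ge\lambda^2\cq^2/4\ge2\lambda\cq c^2M$, while
$\max_\Delta F-F(p^k)\le V_{\max}-V^{\pi_n}(s)\le M$.
\end{proof}

\subsection{PPO-Clip with reverse KL}

Adding a constant to $\theta_{1,1}(s,\cdot)$ changes none of the policies
$\pi_{n,k}$. We may therefore center the initial logits, so that
$\sum_a\theta_{1,1}(s,a)=0$ for every $s$.

\begin{theorem}[Global convergence, reverse KL]\label{thm:reverse}
In setting (R), assume \eqref{eq:step}. With $\theta_{1,1}$ centered and
$\tau=\cq e^{-2M/\lambda}$, put
\[
\underline\theta:=\min\Big\{\min_{s,a}\theta_{1,1}(s,a),\ \log(\dA\tau)\Big\},\qquad
c:=\frac1{1+(\dA-1)e^{-\dA\underline\theta}} .
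\]
Then $\pi_{n,k}(a|s)\ge c$ for all $n,k,s,a$, and \eqref{eq:rate} holds with this
$c$ and $m=1$.
\end{theorem}

\begin{proof}
The logits stay centered, because $\sum_ag^k_a=0$. By the AM--GM inequality,
$\sum_be^{x^k_b}\ge\dA$, so $\log p^k_a\le x^k_a-\log\dA$. Then \eqref{eq:gR}
gives $g^k_a\ge\lambda p^k_a(\underline\theta-x^k_a)$, and hence
\[
x^{k+1}_a-\underline\theta\ge(1-t_k\lambda p^k_a)(x^k_a-\underline\theta).
\]
Since $t_k\lambda\le1$, induction over all updates shows that no logit falls
below $\underline\theta$. The numbers $x^k_b-\underline\theta$ are thus
nonnegative with sum $-\dA\underline\theta$, so
$x^k_b-x^k_a\le-\dA\underline\theta$ for all $a,b$. Hence $p^k_a\ge c$, and
Lemmas~\ref{lem:PL} and~\ref{lem:contraction} apply.
\end{proof}

\begin{remark}[Recovery of the original statements]\label{rmk:compare}
The advantage bound $\tilde A^F_{\max}$ of \cite{dai} is an admissible $M$ in
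setting (F), and their $\widetilde A^R_{\max}$ is the $M$ of setting (R). Each of
their stepsize rules includes a condition $S_n\le(1-\gamma)/(8C)$, where $C$ is
one of their constants $C_e$, $C_g$, $C_{g,n}$. All three are at least
$M(\sqrt2\kappa+3)+\lambda$, so this condition alone implies \eqref{eq:step}.
Their other restrictions, including those involving smoothness constants, can be
dropped.

For $S_n\equiv S$, the exponent in \eqref{eq:rate} is $-\beta S(n-1)$. For forward
KL, our $c$ is their $c^F_{\pi_\theta}$, and $\beta S$ is exactly their rate. For
reverse KL, their rate is $\beta S$ with $c$ replaced by their interiority bound
$c_{\min}(S)$. That bound is obtained from our formula for $c$ by replacing
$\underline\theta$ with
$\min\{0,\min_{s,a}\theta_{1,1}(s,a),\log(\dA\tau)-SG_\infty\}\le\underline\theta$,
for a constant $G_\infty>0$. Hence $c\ge c_{\min}(S)$. Our prefactor for the policy
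distance equals theirs. Our prefactor for the value gap is $\delta_1/c_u$, against
their $\delta_1/(c_u(1-\gamma))$.

Finally, their adaptive rule is $S_n=\min\{(1-\gamma)/(8C_{g,n}),1/(4L_R)\}$, where
$L_R$ is a constant and
$C_{g,n}=M(\sqrt2\kappa+3)+3\lambda\|\log(\piref/\pi_n)\|_\infty+2\lambda$.
Theorem~\ref{thm:reverse} applies and gives $\pi_n(a|s)\ge c$. So $C_{g,n}$ is
bounded, $\inf_nS_n>0$, and \eqref{eq:rate} is again a linear rate.
\end{remark}

\section{Conclusion}

The global linear convergence of KL-regularized PPO-Clip follows from an analysis
of gradient ascent at one state, combined with the performance difference lemma.
The proof also shows that the value increases monotonically at every state.
Clipping plays no part in this stepsize range, since the iterates are those of
the unclipped algorithm. Larger stepsizes, at which clipping does occur, are
covered neither here nor in \cite{dai}.

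\end{document}
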